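# Confidence bands for shape-restricted hazard rates and densities based on nearest uncensored neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mielniczuk showed that the nearest uncensored neighbor estimator of a density has an asymptotic variance free of censoring. We construct a finite-sample counterpart: a confidence set whose critical value depends only on the level and on the number of uncensored observations. Censoring is independent but otherwise arbitrary, and the lifetime has a density with unbounded support. The set yields bands on the whole half-line when the hazard or the density is piecewise monotone with a given pattern, the hazard is convex, or the density is positive and log-concave.

We compare these bands with the values taken by members of the class in a Hellinger ball around the true law of the data. At level $1-\alpha$, the following hold with probability at least $1-2\alpha$. (i) The hazard band is everywhere contained in the range of a ball of squared radius $O(\log n/n)$. The same holds for the density, up to a factor of parametric order, wherever the expected number at risk exceeds a multiple of $\log n$. (ii) For the two classes of densities, squared radius $O(\log^3n/n)$ suffices for the density and the distribution function everywhere, with no such factor. Lower bounds show that these inclusions are optimal up to the logarithms, and that the logarithm in (i) cannot in general be removed.

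*AMS subject classifications.* Primary 62G15; Secondary 62N01, 62G07. *Key words and phrases.* Censored data, confidence band, hazard rate, log-concave density, nearest neighbor, total time on test.

## 1. INTRODUCTION

Let the lifetimes $X_1,\dots,X_n$ and the censoring times $Y_1,\dots,Y_n$ be two independent i.i.d. samples with distribution functions $F$ and $G$. One observes

$$Z_i=\min(X_i,Y_i),\qquad \delta_i=[X_i\le Y_i]\qquad(i=1,\dots,n).$$

The law $G$ on $[0,\infty]$ is arbitrary. Bars denote survival functions, and $\bar H=\bar F\bar G$. A *hazard* is a Borel function $\mu:(0,\infty)\to[0,\infty)$ such that $\Lambda_\mu(t)=\int_0^t\mu$ is finite for every $t$ and tends to infinity. Put $\bar F_\mu=e^{-\Lambda_\mu}$ and $f_\mu=\mu\bar F_\mu$. The true hazard is $\lambda$, and $f=f_\lambda$. Thus the lifetime is assumed to have unbounded support.

Mielniczuk (1985) smoothed the Kaplan–Meier estimator over the $k$ nearest uncensored neighbors of a point. He found that the relative error is of order $k^{-1/2}$, with a limit law that does not involve $G$. He also proposed to let $k$ depend on $n_1=\sum\delta_i$. The limit law concerns one fixed point at which $f\bar G$ is smooth and positive. We ask whether counting uncensored neighbors gives valid and nearly optimal inference for every $n$, every $G$ and all points at once.

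Let $T_1<\dots<T_{n_1}$ be the uncensored observations, $T_0=0$, and $N(t)=\#\{i:Z_i\ge t\}$. For an interval $I$ put

$$A_\mu(I)=\int_I N(t)\mu(t)\,dt.\tag{1.1}$$

A *block* is an interval $B=(T_i,T_j]$, and its size is $|B|=j-i$. The *rings* of $T_i$ are the blocks of sizes $1,2,4,\dots$ laid one after another to the right of $T_i$, and likewise to its left, as long as they fit into $(0,T_{n_1}]$. For $0<\alpha<1$ let

$$e_\mu(B)=\big(\sqrt{A_\mu(B)}-\sqrt{|B|}\big)^2,\qquad q=14\log(n_1+2)+2\log(1/\alpha).$$

We introduce the set of hazards

$$\mathcal S=\Big\{\mu:\ \max_{0\le i\le n_1}\sum_{B\text{ a ring of }T_i}e_\mu(B)\le q,\quad A_\mu(T_{n_1},\infty)\le q\Big\}.\tag{1.2}$$

Let $\mathcal F$ be the class of hazards defined by one of the following restrictions.

- (a) $\mu$ is monotone, in prescribed directions, on $m$ consecutive closed intervals covering $(0,\infty)$. The turning points are unspecified. Examples are increasing and bathtub hazards.
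- (b) $f_\mu$ has the property in (a). Examples are decreasing and unimodal densities.
- (c) $\mu$ is convex.
- (d) $f_\mu$ is positive and log-concave on $(0,\infty)$.

In (c) and (d) we set $m=1$. For a functional $\theta$, such as $\mu(x)$ or $f_\mu(x)$, define

$$\hat I_\theta=\operatorname{conv}\{\theta(\mu):\mu\in\mathcal S\cap\mathcal F\}.\tag{1.3}$$

The squared Hellinger distance between the laws of $(Z,\delta)$ under $\lambda$ and $\xi$ is

$$h^2(\lambda,\xi)=\int\big(\sqrt{f_\xi}-\sqrt f\big)^2\bar G\,dt+\int\Big(\sqrt{\bar F_\xi}-\sqrt{\bar F}\Big)^2dG,\tag{1.4}$$

and our benchmark is

$$O_\theta(u)=\operatorname{conv}\{\theta(\xi):\xi\in\mathcal F,\ h^2(\lambda,\xi)\le u\}.\tag{1.5}$$

Every valid interval based on $n$ observations must contain $O_\theta(\varepsilon^2/n)$ with probability at least $1-2\alpha-2\varepsilon$ (Theorem 4). This is so even if the interval uses $G$ and is designed to be short at the true $\lambda$. Put

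$$L=\log\big((En_1+2)/\alpha\big).$$

Our main result, Theorem 2, says that with probability at least $1-2\alpha$,

$$\lambda(x)\in\hat I_{\lambda(x)}\subset O_{\lambda(x)}(C_0L/n)\qquad\text{for all }x>0,$$

where $C_0$ depends only on $m$. So simultaneous coverage, unknown smoothness and unknown censoring together cost one logarithmic factor in the sample size, at each individual $\lambda$ and $G$. The density band obeys the same inclusion up to a factor $\exp\{C_0(L/n\bar H(x))^{1/2}\}$, where $n\bar H(x)>24L$. For classes (b) and (d), Theorem 3 removes both this factor and the restriction on $x$, at the price of two more logarithms.

For censored data, Yandell (1983) obtained asymptotic bands on compact intervals. Banerjee (2008) and Lopuhaä and Musta (2015) gave asymptotic pointwise intervals under shape restrictions. For complete data, Hengartner and Stark (1995) obtained finite-sample bands by intersecting a distribution-free set with a shape class, and (1.3) follows their idea. Walther, Ali, Shen and Boyd (2022) treated log-concave densities and proved nearly parametric width when the log-density is piecewise linear.

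In Gaussian models, Dümbgen (2003) constructed asymptotically optimal bands. Cai, Low and Xia (2013) constructed pointwise intervals whose expected length is optimal within a constant factor at each monotone or convex function. The benchmark (1.5) is a local form of the modulus of Donoho and Liu (1991). The use of total time on test with incomplete data goes back to Barlow and Proschan (1969), and multiscale inference from spacings was developed by Dümbgen and Walther (2008). As far as we know, the inclusions proved here are new even without censoring. We do not optimize constants or discuss computation.

Section 2 compares two members of $\mathcal S$. Sections 3 and 4 apply the comparison to the bands, and Section 5 gives the lower bounds. The letters $C,c$ denote positive constants, absolute unless stated otherwise.

## 2. A CLASSICAL ANALOGUE FOR $\mathcal S$ AND ITS CONSEQUENCES

At the true hazard, the quantities in (1.2) behave as in a complete exponential sample.

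**Lemma 1.** $P(\lambda\in\mathcal S)\ge1-\alpha$ for every $n$, $\lambda$ and $G$.

*Proof.* The process counting uncensored observations has the continuous compensator $A_\lambda(0,t]$. By the random time change theorem (Aalen and Hoem (1978)), on a possibly enlarged space it is a unit Poisson process evaluated at this compensator. Hence there are independent standard exponential variables $E_j$ with

$$A_\lambda(T_{j-1},T_j]=E_j\quad(j\le n_1),\qquad A_\lambda(T_{n_1},\infty)\le E_{n_1+1}.$$

Let $\Gamma$ be a sum of $k$ of them. Since $a-k-k\log(a/k)\ge(\sqrt a-\sqrt k)^2$, Chernoff's bound gives $P((\sqrt\Gamma-\sqrt k)^2>u)\le2e^{-u}$. Therefore $E\exp\{(\sqrt\Gamma-\sqrt k)^2/2\}\le3$.

Fix $j$ and form the ring sums from $E_1,\dots,E_j$. Each of the $j+1$ sums has at most $2\log_2(j+1)$ independent terms, so it exceeds $u$ with probability at most $(j+1)^4e^{-u/2}$. A union bound over all possible values $j$ of $n_1$ gives

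$$P(\lambda\notin\mathcal S)\le\alpha\sum_{j\ge0}\frac{(j+1)^5+1}{(j+2)^7}<\alpha.\qquad\square$$

The rest of this section is deterministic.

**Lemma 2.** Let $\lambda,\mu\in\mathcal S$.

(i) If an interval $I$ contains $k$ uncensored observations, then $|A_\mu(I)-k|\le C(\sqrt{kq}+q)$.

(ii) If $N\ge N_0>0$ on an interval $I$, then

$$\Big|\int_I(\mu-\lambda)\Big|\le C\Big(\frac{q\min(1,\int_I\lambda)}{N_0}\Big)^{1/2}+\frac{Cq}{N_0}.$$

*Proof of (i).* For a ring $B$,

$$\big|A_\mu(B)-|B|\big|\le2\sqrt{|B|e_\mu(B)}+e_\mu(B).$$

So a union of rings of one point, of total size at most $k$, has error at most $2\sqrt{kq}+q$.

Consider a block of size $k$. The rings of either endpoint that fit into it cover at least half of its size. Using both endpoints, we see that its $A_\mu$-mass is at most $C(k+q)$, which settles the case $k\le q$. If $k>q$, remove the rings of the left endpoint and repeat with the remainder until its size is at most $q$. The sizes at least halve at each step, so the errors sum to at most $C(\sqrt{kq}+q)$.

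A general interval is a possibly empty block together with two end pieces. Each end piece lies in a block of size one or in $(T_{n_1},\infty)$, and so has mass at most $Cq$.

*Proof of (ii).* Let $I_u=\{t\in I:N(t)\le u\}$. This interval contains $k\le u$ uncensored observations. By (i), also $k\le C(A_\lambda(I_u)+q)\le C(u\int_I\lambda+q)$. Now apply (i) in the identity

$$\int_I(\mu-\lambda)=\int_{N_0}^\infty\{A_\mu(I_u)-A_\lambda(I_u)\}\,u^{-2}du.\qquad\square$$

Members of $\mathcal S$ need not be close in Hellinger distance, because they may cross many times. We therefore place a simpler function between them. Call $\xi$ a *$d$-link* from $\lambda$ to $\mu$ if the following two conditions hold.

- $\xi(t)$ lies between $\lambda(t)$ and $\mu(t)$ for every $t$.
- The half-line splits into at most $d$ intervals. In the interior of each, either $\lambda=0$, or $\lambda>0$ and one of $\xi/\lambda$, $f_\xi/f_\lambda$ is monotone.

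Put $v=\xi/\lambda-1$. Where $\rho=f_\xi/f_\lambda$ is monotone, so is $v\bar F_\xi$, because

$$d(v\bar F_\xi)=d(\rho\bar F_\lambda-\bar F_\xi)=\bar F_\lambda\,d\rho.$$

We may thus refine the partition into at most $3d$ *pieces*. In the interior of each, either $\lambda=0$, or $v=0$, or $v$ has a constant strict sign and

$$|v|\text{ is nondecreasing}\quad\text{or}\quad|v|\bar F_\xi\text{ is nonincreasing}.\tag{2.1}$$

On the unbounded piece $\xi\ge\lambda$ or $\xi\ge\mu$. Hence every link is a hazard.

**Theorem 1.** If $\lambda,\mu\in\mathcal S$ and $\xi$ is a $d$-link from $\lambda$ to $\mu$, then

$$\int_0^\infty N\big(\sqrt\xi-\sqrt\lambda\big)^2dt\le Cdq.$$

*Proof.* Let $D(I)$ be the integral over $I$. If $I$ contains $k$ uncensored observations, Lemma 2 gives

$$D(I)\le A_\lambda(I)+A_\mu(I)\le C(k+q).\tag{2.2}$$

If $\lambda=0$ on a piece, Lemma 2(i) forces $k\le Cq$, and (2.2) suffices. After discarding the two ends of every other piece by (2.2), it remains to prove $D(J)\le Cq$ for a block $J$ on which $v$ has a constant strict sign and (2.1) holds.

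Suppose that $B\subset J$ is a ring with $|B|\ge4q$, that $B'\subset J$ is a block with $|B'|\le2|B|$, and that $|v(s)|\ge c|v(t)|$ for $s\in B$, $t\in B'$. We claim that

$$D(B')\le C\{e_\lambda(B)+e_\mu(B)\}.\tag{2.3}$$

Let $\psi=|\sqrt{1+v}-1|$ and $\gamma=\inf_B\psi$. Since $\psi$ is comparable with $\min(|v|,|v|^{1/2})$, we have $\psi\le C\gamma$ on $B'$. Throughout $B$ either $\mu\ge(1+\gamma)^2\lambda$, or $\gamma\le1$ and $\mu\le(1-\gamma)^2\lambda$. Thus

$$\gamma^2A_\lambda(B)\le\big(\sqrt{A_\mu(B)}-\sqrt{A_\lambda(B)}\big)^2\le2e_\mu(B)+2e_\lambda(B).$$

Also $A_\lambda(B)\ge|B|/4$ and $A_\lambda(B')\le C|B|$. This proves (2.3).

Choose an endpoint of $J$. Let $B_0,\dots,B_p$ be its rings contained in $J$, and let $B_{p+1}$ be the remainder, whose size is less than $2^{p+1}$. Assume first that

$$|v(s)|\ge c|v(t)|\quad\text{whenever $s$ is nearer than $t$ to that endpoint}.\tag{2.4}$$

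Apply (2.3) with $B=B_l$ and $B'=B_{l+1}$ for all $l\le p$ such that $2^l\ge4q$. By (1.2), these bounds sum to at most $Cq$. What is left is a block of size at most $Cq$, to which (2.2) applies. So (2.4) implies $D(J)\le Cq$. This covers the first case of (2.1).

In the second case, form the blocks $B_l$ from the right endpoint. For $l\le p$ we have $N\ge2^l$ on $B_l\cup B_{l+1}$, which is a block of size at most $3\cdot2^l$. If $2^l\ge2q$, then

$$\int_{B_l\cup B_{l+1}}\xi\le2^{-l}(A_\lambda+A_\mu)(B_l\cup B_{l+1})\le C.$$

Consequently $|v(s)|\ge|v(t)|\bar F_\xi(t)/\bar F_\xi(s)\ge c|v(t)|$ for all $s<t$ in this block. For $l<p$, use (2.3) with $B=B_{l+1}$ and $B'=B_l$. For $l=p$, the block $B_p\cup B_{p+1}$ itself satisfies (2.4) with respect to its left endpoint. The part of $J$ not yet treated is again a block of size at most $Cq$. $\square$

## 3. PROPERTIES OF THE INTRODUCED BANDS

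We first construct links inside the classes (a)–(d).

**Lemma 3.** Let $y,y^*:J\to[0,\infty]$ be monotone on an interval $J$, and let $K=[\inf y^*,\sup y^*]$. There is a function $g$ between $y$ and $y^*$ that takes values in $K$ and is monotone in the direction of $y^*$. Moreover, $J$ splits into at most three intervals on each of which $g=y$ or $g$ is constant.

*Proof.* If the directions agree, truncate $y$ to $K$. If they are opposite, the closed intervals with endpoints $y(t)$ and $y^*(t)$ meet each other and meet $K$. They therefore have a common point in $K$, which we take as the constant value of $g$. $\square$

Next we use two notions of the *slope* of a locally absolutely continuous function $y$. The ordinary slope is $\sigma_y=y'$. The second, defined for positive $y$, is $\sigma_y=(1+y')/y$. In either case, call $y$ *convex* if its slope is nondecreasing. For $y=1/\mu$ the second slope equals $-(\log f_\mu)'$. Thus log-concavity of the density is a generalized convexity of $1/\mu$, in the spirit of Beckenbach (1937).

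A *line* of slope $\sigma$ is a solution of $\ell'=\sigma$, respectively $\ell'=\sigma\ell-1$. In the two cases,

$$(y-\ell)'=\sigma_y-\sigma,\qquad\big(e^{-\sigma t}(y-\ell)\big)'=(\sigma_y-\sigma)\,y\,e^{-\sigma t}.\tag{3.1}$$

In particular, $\{y\le\ell\}$ is an interval when $y$ is convex.

**Lemma 4.** Let $y,y^*$ be convex on an interval $J$ containing its left endpoint $x$. Suppose that the right slope $\sigma^*$ of $y^*$ at $x$ is finite.

(i) There is a convex $g$ between $y$ and $y^*$ with $g(x)=y^*(x)$ and slope at least $\sigma^*$. It is a line up to some point and equals $y$ afterwards. Either part may be absent.

(ii) For the ordinary slope and compact $J$, the function $g$ depends continuously on $y$ in the supremum norm.

The mirror statements hold at a right endpoint.

*Proof of (i).* Let $\ell_\sigma$ be the line through $(x,y^*(x))$. For $t>x$ there is a unique $p(t)$, continuous in $t$, such that $\ell_{p(t)}(t)=y(t)$, and $y(t)\le\ell_\sigma(t)$ if and only if $p(t)\le\sigma$. For the second slope this holds because the inequality $y(t)\le\ell_\sigma(t)$ reads

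$$y(t)e^{-\sigma(t-x)}+\int_0^{t-x}e^{-\sigma s}ds\le y^*(x).$$

Define $p^*$ in the same way from $y^*$. By (3.1), $p$ is quasiconvex, while $p^*$ is nondecreasing and $p^*\ge\sigma^*$. Put

$$\sigma_0=\inf_{t>x}\max(p(t),p^*(t)),\qquad\tilde p(t)=\max\big(\sigma_0,\inf_{s\ge t}p(s)\big),\qquad g(t)=\ell_{\tilde p(t)}(t).\tag{3.2}$$

The function $\tilde p$ is continuous, nondecreasing and bounded below by $\sigma^*$. So $g$ is continuous and extends to $x$ with $g(x)=y^*(x)$.

If $\tilde p(t)>\sigma_0$, then $p$ takes a value smaller than $\inf_{s\ge t}p(s)$ somewhere before $t$. Quasiconvexity gives $\tilde p(t)=p(t)$, that is, $g(t)=y(t)$. Hence $g=\ell_{\sigma_0}$ up to some point, and $g=y>\ell_{\sigma_0}$ afterwards. By (3.1), the slope of $y$ is at least $\sigma_0$ after that point. So $g$ is convex, provided it lies between $y$ and $y^*$.

To check the latter, let $\tilde p(t)=\sigma_0$. Certainly $\max(p(t),p^*(t))\ge\sigma_0$. Suppose that both values exceed $\sigma_0$. Then $p$ takes a value smaller than $p(t)$ after $t$, so $p\ge p(t)$ before $t$. Also $p^*\ge p^*(t)$ after $t$. This contradicts the definition of $\sigma_0$.

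*Proof of (ii).* For fixed $t>x$, the quantity $\inf_{s\ge t}p(s)$ is continuous in $y$. If $y(x)>y^*(x)$, then $p$ tends to infinity at $x$, uniformly over nearby functions, so $\sigma_0$ is continuous at $y$.

If $y(x)\le y^*(x)$, then $p$ is nondecreasing, and replacing $\sigma_0$ by $\sigma^*$ does not change $\tilde p$. Since $\sigma_0$ is upper semicontinuous in $y$ and is always at least $\sigma^*$, the value $\tilde p(t)$ is again continuous at $y$. Pointwise convergence of convex functions to a continuous limit on a compact interval is uniform, which gives (ii).

For $t<x$, the value $\ell_\sigma(t)$ is strictly decreasing in $\sigma$ and takes every admissible value. Reversing time and the sign of $\sigma$ proves the mirror statements. $\square$

**Lemma 5.** For $\lambda,\mu\in\mathcal F$ and $x>0$ there is a $d$-link $\xi\in\mathcal F$ from $\lambda$ to $\mu$ with $\xi(x)=\mu(x)$ and $d\le Cm$.

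*Proof.* In case (a) put $z_\mu=\mu$, and in case (b) put $z_\mu(t)=t+1/\mu(t)$. In the latter case $z_\mu=\infty$ exactly where $f_\mu=0$, and elsewhere $dz_\mu=\bar F_\mu\,d(1/f_\mu)$. So $f_\mu$ is monotone on an interval if and only if $z_\mu$ is monotone there in the opposite direction.

Cut the half-line at $x$ and at the turning points of both $z_\lambda$ and $z_\mu$. Set $z_\xi=z_\mu$ at the cuts. Between them apply Lemma 3 with $y=z_\lambda$ and $y^*=z_\mu$. Then $\xi$ lies between $\lambda$ and $\mu$, and $z_\xi$ has the monotonicity pattern of $z_\mu$. On each resulting interval, either $\xi=\lambda$, or $\xi$ is constant in case (a), or $f_\xi$ is constant in case (b). After separating the intervals where $\lambda=0$, the required ratio is monotone.

In cases (c) and (d), apply Lemma 4 on both sides of $x$, to $(\lambda,\mu)$ and to $(1/\lambda,1/\mu)$ respectively. The slope inequalities at $x$ show that the two halves join to a convex function. On each of its two linear parts, $\xi/\lambda$ is quasiconcave on the at most two components of $\{\lambda>0\}$ in case (c), and $f_\xi/f_\lambda$ is log-convex in case (d). Elsewhere $\xi=\lambda$. $\square$

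Put

$$\tau=\inf\{t\ge0:n\bar H(t)\le24L\},\qquad\eta(t)=\big(L/(n\bar H(t))\big)^{1/2}.$$

**Theorem 2.** Let $\mathcal F$ be one of the classes (a)–(d). There is a constant $C_0$, depending only on $m$, with the following property. For every $n$, $\alpha$, $G$ and $\lambda\in\mathcal F$ there is an event $\Omega$ of probability at least $1-2\alpha$ on which $\lambda\in\mathcal S$ and:

(i) $\hat I_{\lambda(x)}\subset O_{\lambda(x)}(C_0L/n)$ for all $x>0$;

(ii) for all $0<x<\tau$, if $a\le b$ are the endpoints of $O_{f(x)}(C_0L/n)$, then

$$\hat I_{f(x)}\subset\big[ae^{-C_0\eta(x)},\,be^{C_0\eta(x)}\big].$$

*Proof.* Let $\Omega$ be the event that

$$\lambda\in\mathcal S,\qquad q\le30L,\qquad N(t)\ge n\bar H(t)/4\quad\text{for all }t<\tau.$$

By Markov's inequality for $n_1$, the second condition fails with probability at most $\alpha/2$. For the third, represent $[Z_i>t]$ as $[U_i<\bar H(t)]$ with uniform $U_i$. It is enough that $\#\{i:U_i<u_j\}\ge nu_j/2$ at all the points $u_j=2^j\cdot24L/n\le1$. By Chernoff's bound this fails with probability at most $\sum_{j\ge0}\exp(-3\cdot2^jL)\le\alpha/2$. With Lemma 1 we get $P(\Omega)\ge1-2\alpha$.

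On $\Omega$, Lemma 2(ii) gives, for every $\mu\in\mathcal S$,

$$|\Lambda_\mu(t)-\Lambda_\lambda(t)|\le C\eta(t)\qquad(t<\tau).\tag{3.3}$$

For the rest of this proof constants may depend on $m$. Fix $\mu\in\mathcal S\cap\mathcal F$ and $x>0$. Take $\xi$ from Lemma 5 and put $\Delta=|\sqrt\xi-\sqrt\lambda|$. By Theorem 1,

$$\int_0^\tau\Delta^2\bar H\,dt\le CL/n.$$

We have $|\xi-\lambda|\le\Delta^2+2\Delta\sqrt\lambda$ and $\int_0^t\lambda/\bar H\le1/\bar H(t)$. The Cauchy–Schwarz inequality therefore shows that (3.3) holds for $\xi$ as well. In particular, $w=(\bar F\bar F_\xi)^{1/2}$ satisfies $w\le C\bar F$ on $[0,\tau]$.

The Hellinger affinity is $\int\sqrt{\lambda\xi}\,w\bar G\,dt+\int w\,dG$. Since $w'=-(\lambda+\xi)w/2$, the last integral equals $1-\frac12\int(\lambda+\xi)w\bar G\,dt$. Using also $\Delta^2w\le-2w'$, we obtain

$$h^2(\lambda,\xi)=\int_0^\infty\Delta^2w\bar G\,dt\le C\int_0^\tau\Delta^2\bar H\,dt+2w(\tau)\bar G(\tau)\le CL/n.$$

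As $\xi(x)=\mu(x)$, this proves (i). Part (ii) follows from $f_\mu(x)=f_\xi(x)\bar F_\mu(x)/\bar F_\xi(x)$ and from (3.3) for $\mu$ and $\xi$. $\square$

The first corollary displays the censoring-free error $k^{-1/2}$, simultaneously in $x$ and $k$.

**Corollary 1.** Let $\mathcal F$ be the class of decreasing densities, and let $\lambda\in\mathcal S\cap\mathcal F$. Let $k\ge C_1q$, where $C_1$ is a sufficiently large absolute constant. Suppose that $x$ has at least $k$ uncensored observations on its left and $2k$ on its right. If $x_-$ and $x_+$ are its $k$th nearest uncensored neighbors on the two sides, then

$$\hat I_{f(x)}\subset\big[f(x_+)e^{-C\sqrt{q/k}},\ f(x_-)e^{C\sqrt{q/k}}\big].$$

*Proof.* Let $\mu\in\mathcal S\cap\mathcal F$. By Lemma 2(i), some $t\in[x_-,x)$ satisfies $\mu(t)\le\lambda(t)e^{C\sqrt{q/k}}$. Since $N\ge k$ up to $x_+$, Lemma 2(ii) gives the same inequality for $f_\mu(t)$ and $f(t)$, with a larger $C$. Monotonicity yields the upper bound. The lower bound follows in the same way from $(x,x_+]$. $\square$

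**Corollary 2.** Let $\mathcal F$ be the class of decreasing densities ($r=1$) or the class (d) ($r=2$). Fix $\lambda\in\mathcal F$, $G$ and $\alpha$. Suppose that, in a neighborhood of a compact interval $J\subset(0,\infty)$, the function $f\bar G$ is bounded away from zero and $\log f$ has a bounded $r$th derivative. Then on $\Omega$ both bands have width $O((\log n/n)^{r/(2r+1)})$ uniformly on $J$. If this derivative vanishes in the neighborhood, the width is $O((\log n/n)^{1/2})$.

*Proof.* Here constants depend on $\lambda$, $G$ and $J$. Let $\xi\in\mathcal F$ and $h(\lambda,\xi)\le\varepsilon$, and let $s$ and $\varepsilon/\sqrt s$ be small. By (1.4), each interval of length $s$ near $J$ contains a point where $|\log(f_\xi/f)|\le C\varepsilon/\sqrt s$. Choose such points in $[x-s,x]$, $[x,x+s]$ and $[x+2s,x+3s]$. For $r=1$ use monotonicity. For $r=2$ use the concavity of $\log f_\xi$ minus the tangent to $\log f$ at $x$. In both cases,

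$$|\log f_\xi(x)-\log f(x)|\le C(\varepsilon/\sqrt s+s^r).\tag{3.4}$$

The same bound holds for the hazards, because $|\bar F_\xi-\bar F|\bar G\le\varepsilon$. Take $s=\varepsilon^{2/(2r+1)}$ and apply Theorem 2. If the derivative vanishes, the term $s^r$ is absent and $s$ can be kept fixed. $\square$

Theorem 2(i) also has content at points where nobody is at risk.

**Corollary 3.** Let $\mathcal F$ be the class (d), $f(t)=e^{-t}$ and $\bar G(1)>0$. There are constants $c,C$, depending only on $\bar G(1)$, such that on $\Omega$

$$|\mu(x)-1|+|\log(f_\mu(x)/f(x))|\le Ce^x\sqrt{L/n}$$

for all $\mu\in\mathcal S\cap\mathcal F$ and all $x\ge1$ with $e^x\sqrt{L/n}\le c$. This holds even if follow-up ends immediately after time 1.

*Proof.* Let $\xi\in\mathcal F$ and $h^2(\lambda,\xi)\le\varepsilon^2=C_0L/n$. Apply (3.4), without the term $s^r$, at $1/3$ and $2/3$. It shows that $y=1/\xi$ satisfies $y(2/3)=1+O(\varepsilon)$, and that its second slope is at least $1-C\varepsilon$ after $2/3$. Thus $y'\ge(1-C\varepsilon)y-1$ there, which gives $y(t)\ge1-C\varepsilon e^t$. Also $y$ is nonincreasing, since a log-concave density has a nondecreasing hazard.

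Hence $|\xi(t)-1|\le C\varepsilon e^t$ on $[2/3,x]$. By Theorem 2(i) the same holds for $\mu$. Integrate this bound and use (3.3) at $2/3$. $\square$

## 4. THE DENSITY ON THE WHOLE HALF-LINE

The factor in Theorem 2(ii) arises because a link matches $\mu(x)$ but not $F_\mu(x)$. We now match both. Below, $F(I)$ denotes the probability of an interval $I$.

**Theorem 3.** Let $\mathcal F$ be the class (b) or (d), and let $\lambda\in\mathcal F$. On $\Omega$, for every $\mu\in\mathcal S\cap\mathcal F$ and all $x_1,\dots,x_j>0$ there is $\xi\in\mathcal F$ such that

$$f_\xi(x_i)=f_\mu(x_i),\quad F_\xi(x_i)=F_\mu(x_i)\qquad(i=1,\dots,j),$$

$$h^2(\lambda,\xi)\le u_n:=CL(m+j+\log2n)\log(2n)/n.$$

Consequently $\hat I_\theta\subset O_\theta(u_n)$ simultaneously for all functionals $\theta$ determined by the density and the distribution function at $j$ points.

*Proof.* Set $f_\xi=f_\mu$ on $[\tau,\infty)$. By (3.3), the outcomes with $Z>\tau$ contribute at most $(\bar F+\bar F_\mu)(\tau)\bar G(\tau)\le CL/n$ to $h^2$. This settles the case $\tau=0$. Otherwise, also set $f_\xi=f_\mu$ on an interval $(0,a_0]$ so short that it contributes at most $L/n$.

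Cut $[a_0,\tau]$ at the points $x_i$ and at the times when $\bar H$ first falls to or below $2^{-l}$, $l\ge1$. In case (b), cut also at the turning points of $f$ and $f_\mu$ and at the ends of the intervals where $f=0$. There are at most $C(m+j+\log2n)$ cells. At the cuts put $f_\xi=f_\mu$. In each cell $J=(a,b)$ we shall define $f_\xi$ so that $F_\xi(J)=F_\mu(J)$, and show that $(a,b]$ contributes at most $CL\log(2n)/n$ to (1.4).

On $J$ we have $\bar H\ge\bar H(a)/2$, and hence $\bar F\ge\bar F(a)/2$. Put

$$\varepsilon^2=\frac{L}{n\bar G(a)}=\eta(a)^2\bar F(a).$$

For $I=(s,t)\subset J$ write $F_\mu(I)=\bar F_\mu(s)(1-e^{-\int_I\mu})$. Apply (3.3) to the first factor and Lemma 2(ii) to the second, noting that $\int_I\lambda\le2F(I)/\bar F(a)$. This gives

$$|F_\mu(I)-F(I)|\le\phi(F(I)),\qquad\text{where }\phi(u)=C(\varepsilon\sqrt u+\varepsilon^2).\tag{4.1}$$

*Construction in case (b).* Put $f_\xi=f_\mu$ on $J$ if $f=0$ there, if $f_\mu$ is constant there, or if the two densities are monotone in opposite directions. Otherwise let $f_\xi$ be $\rho f$ truncated to $[\inf_Jf_\mu,\sup_Jf_\mu]$. By continuity, some constant $\rho\in(0,\infty)$ gives $F_\xi(J)=F_\mu(J)$. The monotonicity pattern of $f_\mu$ is preserved.

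*Construction in case (d).* For a constant $\rho>0$, apply Lemma 4 on $[a,b]$ at the point $a$, with the ordinary slope, $y=-\log(\rho f)$ and $y^*=-\log f_\mu$. Apply it again at $b$, with the result in place of $y$. We obtain a convex function $g$ between $y$ and $y^*$. It has at most three parts, each linear or equal to $y$.

The function $g$ agrees with $y^*$ at $a$ and $b$ and lies above the one-sided tangents to $y^*$ there. At $a$, these properties survive the second step because $g$ lies between two functions that have them. Hence the functions $f_\xi=e^{-g}$ on the different cells join to a log-concave function.

For small $\rho$ we have $f_\xi\le f_\mu$ on $J$, and for large $\rho$ the reverse inequality holds. By Lemma 4(ii), some $\rho$ gives $F_\xi(J)=F_\mu(J)$.

*Bounds on intervals.* In a cell where $\rho$ was used, there is a partition into $d\le C$ intervals with two properties. On each of them $f_\xi/f$ is monotone, and one of the following holds throughout:

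$$f_\xi=\rho f,\qquad\rho f\le f_\xi\le f_\mu,\qquad f_\mu\le f_\xi\le\rho f.$$

We claim that every interval $I$ lying in one member of the partition satisfies

$$|F_\xi(I)-F(I)|\le C\phi(F(I)).\tag{4.2}$$

Put $V=F_\xi-F$, $V^*=F_\mu-F$ and $\kappa=\rho-1$. Then $V(I)$ lies between $\kappa F(I)$ and $V^*(I)$. Changing all three signs if necessary, assume that $\kappa\ge0$. By (4.1), $V(I)\ge-\phi(F(I))$, and the claim is immediate if $\kappa F(I)\le\phi(F(I))$.

Suppose that $\kappa F(I)>\phi(F(I))$. Since $\phi$ increases and $\phi(u)/u$ decreases, we then have $\phi(u)-\kappa u\le\phi(F(I))$ for all $u\ge0$. The set $J\setminus I$ consists of at most $d+1$ intervals $I'$, each lying in one member of the partition. For each of them,

$$V^*(I')-V(I')\le\big(V^*(I')-\kappa F(I')\big)_+\le\phi(F(I)).$$

As $V(J)=V^*(J)$, it follows that $V(I)\le(d+2)\phi(F(I))$. This proves (4.2). In the remaining cells with $f>0$, the ratio $f_\xi/f$ is monotone and (4.2) is just (4.1).

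*The Hellinger distance.* Let $(s_1,s_2)$ be one of the intervals of monotonicity just described, and put $u(t)=\min(F(s_1,t),F(t,s_2))$. The ratio $f_\xi/f$ at $t$ lies between its $F$-averages over $(s_1,t)$ and $(t,s_2)$. So (4.2) gives

$$|f_\xi(t)/f(t)-1|\le C\varepsilon/\sqrt{u(t)}\qquad\text{if }u(t)\ge\varepsilon^2.$$

The two ends where $u(t)<\varepsilon^2$ have mass at most $C\varepsilon^2$ under both laws. Since $\varepsilon^2\ge1/(2n)$,

$$\int_J\big(\sqrt{f_\xi}-\sqrt f\big)^2dt\le C\varepsilon^2\Big(1+\int_{\varepsilon^2}^1\frac{du}u\Big)\le C\varepsilon^2\log2n.$$

If $f=0$ on $J$, the same bound follows directly from (4.1).

Finally, $\bar F_\xi(a)=\bar F_\mu(a)$. By (3.3), (4.1) and (4.2), $|\bar F_\xi-\bar F|\le C\varepsilon\bar F(a)^{1/2}$ on $[a,b]$. Hence the second integrand in (1.4) is at most $C\varepsilon^2$ there. The whole contribution of $(a,b]$ is therefore at most $C\bar G(a)\varepsilon^2\log2n=CL\log(2n)/n$. $\square$

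**Remark.** We do not know whether the two additional logarithms in Theorem 3 are needed.

## 5. LOWER BOUNDS

In this section $G$ is fixed, and the competing procedures may depend on it.

**Theorem 4.** (i) Let $I$ be a random interval based on $n'$ observations, with $P_\xi(\theta(\xi)\in I)\ge1-\alpha$ for all $\xi\in\mathcal F$. Then for every $\lambda\in\mathcal F$ and $\varepsilon>0$,

$$P_\lambda\big(I\supset O_\theta(\varepsilon^2/n')\big)\ge1-2\alpha-2\varepsilon.$$

(ii) Assume the conditions of Corollary 2, with $J$ nondegenerate and $(\log f)^{(r)}$ continuous and negative on $J$. Let $\theta_x$ be the density at $x$, or the hazard at $x$. There is $c>0$ such that every sequence of bands $I_n(\cdot)$ of level $1-\alpha$ over $\mathcal F$ satisfies

$$\limsup_nP_\lambda\big(I_n(x)\subset O_{\theta_x}(c\log n/n)\text{ for all }x\in J\big)\le\alpha.$$

This remains true if the endpoints of the benchmark are moved outward by factors $1+O(\sqrt{\log n/n})$.

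*Proof of (i).* If $h^2(\lambda,\xi)\le\varepsilon^2/n'$, the two laws of the sample are within $\varepsilon$ in total variation. Hence $P_\lambda(\theta(\xi)\notin I)\le\alpha+\varepsilon$. For two such hazards, $I$ contains the segment between their values with probability at least $1-2\alpha-2\varepsilon$. The set $O_\theta(\varepsilon^2/n')$ is an increasing union of such segments.

*Proof of (ii).* Take a smooth function $K$ supported in $[-1,1]$, with $\int K=0$ and $K(0)=1$. Put $s=(c_2\log n/n)^{1/(2r+1)}$. Choose $M$ disjoint intervals $[x_i-s,x_i+s]\subset J$, with $M$ of order $1/s$, and let

$$f_i(t)=f(t)+c_1s^rK\big((t-x_i)/s\big).$$

For small $c_1$ and large $n$ these densities belong to the class. Let $P_i$ and $P_0$ be the laws of $(Z,\delta)$ under $f_i$ and $f$. Since $\int K=0$, the measures $P_i-P_0$ have disjoint supports. Also $\chi^2(P_i,P_0)\le Cs^{2r+1}$, where $C$ does not depend on $n$ or $c_2$. Therefore

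$$\chi^2\Big(\frac1M\sum_iP_i^n,\ P_0^n\Big)\le\frac1M\exp(Cns^{2r+1})\to0$$

if $c_2$ is small enough.

Let $E$ be the event that, for every $i$, the interval $I_n(x_i)$ excludes the value of $\theta_{x_i}$ under $f_i$. Validity gives $P_i^n(E)\le\alpha$ for each $i$, so $P_0^n(E)\le\alpha+o(1)$.

Each of these values differs from the true one by at least a fixed multiple of $s^r$. By (3.4), the benchmark at $x_i$ lies within $C(c\log n/n)^{r/(2r+1)}$ of the true value. The permitted enlargement is $o(s^r)$. So for small $c$ and large $n$, the event in (ii) implies $E$. $\square$

Take $n'\le\varepsilon^2n/(C_0L)$ in part (i). Together with Theorem 2, it shows that at any given point the hazard band (1.3) is contained in any valid pointwise interval based on $n'$ observations, with probability at least $1-4\alpha-2\varepsilon$. Part (ii) shows that $L$ in Theorem 2 cannot be replaced by $o(\log n)$, for this band or for any other.

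## REFERENCES

[1] Aalen, O.O. and Hoem, J.M. (1978). Random time changes for multivariate counting processes. *Scand. Actuarial J.* 81–101.

[2] Banerjee, M. (2008). Estimating monotone, unimodal and U-shaped failure rates using asymptotic pivots. *Statist. Sinica* 18 467–492.

[3] Barlow, R.E. and Proschan, F. (1969). A note on tests for monotone failure rate based on incomplete data. *Ann. Math. Statist.* 40 595–600.

[4] Beckenbach, E.F. (1937). Generalized convex functions. *Bull. Amer. Math. Soc.* 43 363–371.

[5] Cai, T.T., Low, M.G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41 722–750.

[6] Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19 633–667.

[7] Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* 9 423–449.

[8] Dümbgen, L. and Walther, G. (2008). Multiscale inference about a density. *Ann. Statist.* 36 1758–1785.

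[9] Hengartner, N.W. and Stark, P.B. (1995). Finite-sample confidence envelopes for shape-restricted densities. *Ann. Statist.* 23 525–550.

[10] Lopuhaä, H.P. and Musta, E. (2015). Smooth estimation of a monotone hazard and a monotone density under random censoring. arXiv:1512.07445.

[11] Mielniczuk, J. (1985). Kernel estimators of a density function in case of censored data. ICS PAS Reports 560, Warsaw.

[12] Walther, G., Ali, A., Shen, X. and Boyd, S. (2022). Confidence bands for a log-concave density. *J. Comput. Graph. Statist.* 31 1426–1438.

[13] Yandell, B.S. (1983). Nonparametric inference for rates with censored survival data. *Ann. Statist.* 11 1119–1135.
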